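# Counting the hidden transitions of jump linear systems under bounded disturbances, uniformly in the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn the transition matrix of a Markov jump linear system from its outputs, one can identify the modes and count the transitions. We ask when counting remains possible if disturbances prevent identification and the state is arbitrarily large. The system matrices and a disturbance bound are known, and the disturbances do not depend on the current random probing signal. We characterize the systems that admit a bounded, exactly unbiased transition counter on a finite window. The criterion replaces a sum of subspaces in the test for weak mode observability by their intersection. It is strictly weaker than that test, and it does not depend on the disturbance bound, the probing amplitude or the output-feedback gain. For independent experiments and a fixed small accuracy, we determine the exact exponent with which the sample complexity grows in the disturbance-to-input ratio. Under the criterion and ergodic switching, the counters give shrinking finite-sample ambiguity sets along a single, possibly diverging trajectory. If a given compact set contains a gain with a Lyapunov certificate, the resulting controller almost surely settles on a stabilizing gain.

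## I. Introduction

### A. Background and Motivation

A Markov jump linear system switches among finitely many linear models according to a Markov chain. When the transition matrix is unknown, distributionally robust control replaces it by an ambiguity set built from transition counts.

Schuurmans and Patrinos [1] obtain these counts from output measurements. Their observer lists the mode sequences consistent with a window of noiseless data and reports the transitions on which they all agree. It relies on weak mode observability and on a small random perturbation of the input. The size of the state plays no role. This matters, because a stabilizing gain may be unavailable until something has been learned.

Persistent disturbances change the situation. A small perturbation need not reveal any mode, and misclassified modes bias the counts. The controller, however, needs only the totals. We therefore ask: *for which systems can transitions be counted without bias, and with a precision independent of the state, when they cannot be observed?*

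### B. Related work

Discernibility of mode sequences was studied by Babaali and Egerstedt [2]. Baglietto, Battistelli and Scardovi [3] allow bounded noise, using inputs that keep the possible outputs of different sequences apart. In our setting these outputs may overlap almost completely.

Transition probabilities have been estimated by Bayesian filtering with a noise model [4], and from noisy autoregressive data with bounded trajectories [5]. Du, Ozay and Balzano [6] give finite-sample bounds under bounded noise, but these contain a term proportional to the mode misclassification rate. The guarantees of [7] use measured modes and states.

Several of our tools are classical. Random inputs permit the estimation of fixed linear models under arbitrary noise [8], [9]. Moment methods recover random regression coefficients [10] and mixtures of linear systems [11], but polynomial statistics generally lose precision as the state grows. Recovering a frequency from individually uninformative reports is the principle of randomized response [12]. Elimination by finite differences is familiar from characterization theorems in statistics [13]. The link between weak-signal sample complexity and the lowest informative moment is also known [14], [15].

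The new difficulty is that the unknown state shifts the data arbitrarily far along a subspace which itself depends on the hidden modes. In general, no single projection removes this shift and retains the information about the modes.

### C. Contributions

Our main result, Theorem 1, gives a necessary and sufficient condition for a bounded unbiased counter to exist. It shows that whatever can be identified almost surely without disturbances, from every initial state, can be counted under bounded disturbances with arbitrarily weak probing.

Theorem 2 gives the optimal exponent for the cost of weak inputs in independent experiments at fixed accuracy. Theorems 3 and 4 extend the learning and control scheme of [1] to disturbed systems, under a weaker observability condition and without an initially stabilizing gain. Finally, we show that the first example of [1], tested there up to index 15, is not weakly mode observable at any index but satisfies our condition.

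### D. Notation

We write $|\cdot|$ for the Euclidean and induced norms, $\|h\|$ for the supremum norm of a function, and $\#S$ and $\mathbf 1_S$ for the cardinality and indicator of a set. The derivative in direction $g$ is $\partial_g$. All functions and selection rules are Borel measurable.

## II. Preliminaries and problem statement

Let $W=\{1,\dots,d\}$ with $d\ge2$, and consider

$$x_{t+1}=A_{\theta_t}x_t+B_{\theta_t}u_t+w_t,\qquad y_t=C_{\theta_t}x_t+v_t, \tag{1}$$

where $\theta_t\in W$ and $|w_t|,|v_t|\le\sigma$. The matrices and $\sigma$ are known. Only inputs and outputs are measured.

Fix $N\ge1$. There are $m=d^{N+1}$ *paths* $\theta\in W^{N+1}$. Stacking $u=(u_0,\dots,u_{N-1})$ and $y=(y_0,\dots,y_N)$ gives

$$y=\mathcal O(\theta)x+G(\theta)u+\xi,\qquad |\xi|\le c_0\sigma. \tag{2}$$

Here $x$ is the initial state, $\xi$ depends only on the path and the disturbances, and $c_0$ depends only on the system and $N$. The matrix $G(\theta)$ is strictly causal: its block column for $u_k$ vanishes in the rows of $y_0,\dots,y_k$. We put

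$$V(\theta)=\operatorname{im}\mathcal O(\theta),\qquad D(\theta,\theta')=G(\theta)-G(\theta').$$

### A. Mode observability

Without disturbances, two paths can produce the same output under $u$ exactly when $D(\theta,\theta')u\in V(\theta)+V(\theta')$. They are therefore discernible for almost every input unless

$$\operatorname{im}D(\theta,\theta')\subseteq V(\theta)+V(\theta'). \tag{3}$$

The system is *weakly mode observable* (weakly MO) if, for some $(N,\alpha,\omega)$ with $\alpha+\omega<N$, all pairs satisfying (3) agree at positions $\alpha,\dots,N-\omega$ [1].

In (3), both initial states may be chosen with knowledge of the entire input. The true initial state, however, is fixed before the random input is drawn. As Theorem 1 will show, this leads to the following notion.

**Definition 1.** Two paths are *confusable* if

$$\operatorname{im}D(\theta,\theta')\subseteq V(\theta)\cap V(\theta'). \tag{4}$$

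A set $S$ of paths is *separated* if no path in $S$ is confusable with a path outside $S$. The system is *causally MO at* $(N,\alpha)$, where $0\le\alpha<N$, if all the sets

$$S_{ij}=\{\theta:\theta_\alpha=i,\ \theta_{\alpha+1}=j\}$$

are separated.

**Lemma 1.** *A system that is weakly MO with parameters $(N,\alpha,\omega)$ is causally MO at $(N+1,\alpha)$.*

*Proof.* A confusable pair in $W^{N+2}$ satisfies (3), so every input gives equal outputs from some pair of initial states. The first $N+1$ samples inherit this property, and so do the last $N+1$. Hence the paths agree at $\alpha$ and at $\alpha+1$. ∎

The converse fails, as Section V shows.

### B. Counters

A *policy* is a rule $u_k=\mu_k(y_0,\dots,y_k,s)$ with a random seed $s$. We write $\mathbb E_s$ for the expectation over the seed, with the path, initial state and disturbances held fixed.

**Definition 2.** A *counter* for $S$ is a policy together with a bounded function $\Phi$ such that

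$$\mathbb E_s\,\Phi(u,y,s)=\mathbf 1_S(\theta)$$

for every path, every initial state and all disturbances bounded by $\sigma$.

A counter need not classify paths. Suppose that $x=0$, $w=0$, and the stacked sensor noise is uniform on a ball of radius $\sigma$. Under an open-loop input with $|u|\le\epsilon$, the output laws of any two paths are then at total variation distance $O(\epsilon/\sigma)$.

## III. Online transition counting

We add to a linear output feedback a fixed waveform $e=(e_0,\dots,e_{N-1})$, with $|e|=1$ and a random amplitude:

$$u_k=Ky_k+\frac{\epsilon s}{m}e_k,\qquad s\text{ uniform on }\{0,\dots,m-1\}. \tag{5}$$

### A. Construction of bounded counters

After rescaling, the data under (5) have the form $z+sg_\theta$, where $z$ is an unknown point near a subspace $L_\theta$. The next lemma treats this geometry. Near the intersection of all the subspaces, we solve a difference equation. This moves the error into regions that some path cannot reach, where fewer paths remain to be handled.

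Call $(\theta,\theta')$ a *cross pair* if $\theta\in S$ and $\theta'\notin S$.

**Lemma 2.** *Let $(L_\theta)_{\theta\in J}$ be a nonempty finite family of subspaces of a Euclidean space, and let $g_\theta\in L_\theta$. Suppose that $g_\theta-g_{\theta'}\notin L_\theta\cap L_{\theta'}$ for each of the $q$ cross pairs in $J$. Then there is a constant $c$ such that, for every $\rho\ge1$ and every bounded function $h$, there are functions $\phi_s$, $0\le s<\#J$, with the following properties.*

*(a) If $\theta\in J$ and $\operatorname{dist}(z,L_\theta)\le\rho$, then $\sum_s\phi_s(z+sg_\theta)=\mathbf 1_S(\theta)h(z)$.*

*(b) $\|\phi_s\|\le c\rho^q\|h\|$.*

*(c) $\phi_s(z)=0$ if $h$ vanishes on the closed ball of radius $c\rho$ around $z$.*

*The same $c$ works for all sufficiently small perturbations of the vectors $g_\theta$ within $L_\theta$.*

*Proof.* We use induction on $\#J$. If $q=0$, take $\phi_0=h$ when $J\subseteq S$ and $\phi_0=0$ otherwise, and let the other functions be zero. Assume now that $q>0$, and let $c'$ be a constant valid for all the families $J\setminus\{\theta\}$.

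*Step 1: elimination.* Define commuting translations by $T_\theta\psi(z)=\psi(z+g_\theta)$. Consider the polynomials

$$F(X)=\prod_{\theta\in J\cap S}(X-T_\theta),\qquad F'(X)=\prod_{\theta'\in J\setminus S}(X-T_{\theta'}).$$

Their resultant is $Q=\prod(T_\theta-T_{\theta'})$, the product running over the cross pairs. The resultant identity gives $Q=aF+bF'$, where $a,b$ are integer polynomials in $X$ and the $T_\theta$, and $\deg_X b<\deg_X F$. Write $bF'=\sum_{s<\#J}H_sX^s$. Substituting $X=T_\theta$ yields, for every function $\psi$ and every $z$,

$$\sum_s(H_s\psi)(z+sg_\theta)=\mathbf 1_S(\theta)\,(Q\psi)(z). \tag{6}$$

*Step 2: division on a slab.* No cross difference lies in $L=\bigcap_{\theta\in J}L_\theta$. Choose a linear functional $\ell$ that vanishes on $L$ and satisfies $|\ell(g_\theta-g_{\theta'})|>1$ for all cross pairs. Since $L^\perp=\sum_\theta L_\theta^\perp$, there is $\Lambda>0$ with

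$$|\ell(z)|\le\Lambda\max_{\theta\in J}\operatorname{dist}(z,L_\theta). \tag{7}$$

Factoring one translation out of each difference, write

$$Q=\pm\tau_0\prod_{i=1}^q(I-\tau_i).$$

Here $\tau_0$ is a translation, and each $\tau_i$ with $i\ge1$ translates by a vector on which $\ell>1$. Set $R=\Lambda(c'+1)\rho$, $\nu=\lceil2R\rceil$ and $h_0=h\mathbf 1_{\{|\ell|\le R\}}$. With the same sign as above, define

$$\psi=\pm\tau_0^{-1}\prod_{i=1}^q\big(I+\tau_i+\dots+\tau_i^{\nu-1}\big)h_0 .$$

Then $Q\psi=\prod_i(I-\tau_i^\nu)h_0$. If $|\ell(z)|\le R$, every term of this expansion other than $h_0(z)$ evaluates $h_0$ at a point where $\ell>R$. Thus $h'=h-Q\psi$ vanishes on the slab $\{|\ell|\le R\}$. Moreover,

$$\|\psi\|\le\nu^q\|h\|,\qquad \|h'\|\le2^q\|h\|. \tag{8}$$

*Step 3: the remainder.* By (7), every point outside the slab is farther than $(c'+1)\rho$ from some $L_\theta$. Assign the point to the first such $\theta$. This gives $h'=\sum_\theta h_\theta$, where $\|h_\theta\|\le\|h'\|$ and $h_\theta$ vanishes within distance $(c'+1)\rho$ of $L_\theta$.

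Apply the induction hypothesis to $J\setminus\{\theta\}$ and $h_\theta$. This gives functions $\phi_s^\theta$, which we take to be zero for $s=\#J-1$. They satisfy (a), with $h_\theta$ in place of $h$, for all indices other than $\theta$.

They also satisfy it for the index $\theta$, because both sides vanish. Indeed, if $\operatorname{dist}(z,L_\theta)\le\rho$, then $h_\theta(z)=0$. The point $z+sg_\theta$ is at the same distance from $L_\theta$, so $\phi_s^\theta(z+sg_\theta)=0$ by (c).

Together with (6), this proves (a) for

$$\phi_s=H_s\psi+\sum_\theta\phi_s^\theta .$$

Property (b) follows from (8), since subfamilies have at most $q$ cross pairs. Property (c) follows because every translation used has length $O(\rho)$. Finally, the constants depend on the $g_\theta$ only through a bound on their norms and the chosen functionals. These functionals remain admissible under small perturbations. ∎

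### B. Existence of counters

**Theorem 1.** *For a nonempty proper subset $S\subset W^{N+1}$, the following are equivalent.*

*(i) $S$ is separated.*

*(ii) For $\sigma=0$, some policy and test decide whether $\theta\in S$ correctly with probability one, for every path and initial state.*

*(iii) For $\sigma=0$, some policy and bounded function $\Phi$ satisfy*
$$\inf_{\theta\in S,\;x}\mathbb E_s\Phi>\sup_{\theta\notin S,\;x}\mathbb E_s\Phi .$$

*(iv) For every $\sigma\ge0$, $\epsilon>0$ and gain $K$, there is a counter for $S$ with a policy of the form (5).*

*In (iv), the waveform can be chosen independently of $S$, $\sigma$ and $\epsilon$. For gains in a compact set $\mathcal K$, one can achieve*

$$\|\Phi\|\le c\,(1+\sigma/\epsilon)^{q},\qquad q=\#S\,(m-\#S), \tag{9}$$

*where $c$ depends only on the system, $N$ and $\mathcal K$.*

*Proof.* (i)⇒(ii). Apply a standard Gaussian input. Write $\theta\preceq\theta'$ if $\operatorname{im}D(\theta,\theta')\subseteq V(\theta')$. If the true path and state are $(\theta,x)$, then $\theta'$ is consistent with the data exactly when

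$$\mathcal O(\theta)x+D(\theta,\theta')u\in V(\theta').$$

Unless $\theta\preceq\theta'$, this has probability zero. Almost surely, then, the true path is consistent and precedes every consistent path. Select any path with these two properties. It is confusable with the true path, so both lie on the same side of $S$.

(i)⇒(iv). In the space of pairs $(u,y)$, let

$$L_\theta=\{(u,y):y-G(\theta)u\in V(\theta)\}.$$

Let $g_\theta\in L_\theta$ be the undisturbed trajectory from $x=0$ under $u_k=Ky_k+e_k$. It equals $(u,G(\theta)u)$, where $e\mapsto u$ is a linear bijection by strict causality. Also, $g_\theta\in L_{\theta'}$ exactly when $D(\theta,\theta')u\in V(\theta')$.

Suppose that $\theta,\theta'$ are not confusable. For all $e$ outside a proper subspace, we then have $g_\theta\notin L_{\theta'}$ or $g_{\theta'}\notin L_\theta$. In either case, $g_\theta-g_{\theta'}\notin L_\theta\cap L_{\theta'}$. Fix a unit vector $e$ outside these finitely many subspaces.

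By linearity, the data under (5) satisfy

$$\tfrac m\epsilon(u,y)=z+sg_\theta,$$

where $z$ is the rescaled trajectory for $s=0$. By (2), $\operatorname{dist}(z,L_\theta)\le mc_0\sigma/\epsilon$. Apply Lemma 2 with $h=1$ and $\rho=1+mc_0\sigma/\epsilon$. Then

$$\Phi(u,y,s)=m\,\phi_s\!\left(\tfrac m\epsilon(u,y)\right)$$

is a counter satisfying (9). The $g_\theta$ depend continuously on $K$, so the same waveform and constant work for nearby gains. A finite cover of $\mathcal K$ gives a uniform constant and a construction that is measurable in $K$.

Both (ii) and (iv) imply (iii). The implication (iii)⇒(i) is proved in Appendix B. ∎

Thus, if $S$ is not separated, neither large inputs nor nonlinear feedback can produce a counter, even without disturbances.

### C. The cost of weak inputs

We do not claim that the exponent in (9) is optimal. At a fixed accuracy, the optimal exponent can be determined.

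For a nonempty set $J$ of paths, let $U_J=\bigcap_{\theta\in J}V(\theta)$. Let $\mathcal M_k(J)$ be the span of the following functions on $J$:

$$\theta\mapsto\big(\zeta^\top G(\theta)e\big)^j,\qquad 0\le j\le k,\quad \zeta\perp U_J,\quad e\text{ arbitrary}.$$

For $j=0$ this is the constant function $1$. Define

$$\kappa(S)=\min\{k:\ \mathbf 1_S|_J\in\mathcal M_k(J)\text{ for every nonempty }J\}. \tag{10}$$

Each membership is a rank test, because $\mathcal M_k(J)$ is spanned by the coefficients of the displayed polynomials in $(\zeta,e)$.

Consider experiments whose paths are drawn independently from an unknown law $p$ on $W^{N+1}$. The initial state and disturbances of an experiment may depend on its path and on earlier experiments, but not on its seed. Each policy may depend on earlier data and must satisfy $|u|\le\epsilon$. Let $n_\delta$ be the least number of experiments with which $p(S)$ can be estimated within $\delta$ with probability at least $3/4$, for all such laws, states and disturbances.

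**Theorem 2.** *Let $S$ be nonempty, proper and separated, and let $\kappa=\kappa(S)$. Then $1\le\kappa<m$. For every sufficiently small $\delta>0$, there are $c_1,c_2>0$ such that*

$$c_1(\sigma/\epsilon)^{2\kappa}\le n_\delta\le c_2(\sigma/\epsilon)^{2\kappa}$$

*whenever $\sigma/\epsilon$ is sufficiently large. Open-loop inputs attain the upper bound.*

*Proof.* See Appendix B. ∎

## IV. Distributionally robust control

We return to a single trajectory. Block $b\ge0$ consists of the times $t_b,\dots,t_b+N$, where $t_b=b(N+1)$. In this block we apply (5), extended by $e_N=0$, with a fresh seed $s_b$. The gain $K_b$ is chosen from a compact set $\mathcal K$ using earlier data. Let $\mathcal F_b$ be generated by $x_0$ and by the modes, disturbances and seeds of the earlier blocks.

**Assumption 1.**

1. The system is causally MO at $(N,\alpha)$.
2. Given $\mathcal F_b$, the modes from time $t_b$ onward form a Markov chain with an unknown transition matrix $P$. Some power of $P$ is entrywise positive.
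3. The seed $s_b$ is uniform conditionally on $\mathcal F_b$ and on the modes and disturbances of block $b$.

The disturbances may thus be biased and correlated. They may also depend on the modes of the block and on the state at its start.

### A. Data-driven ambiguity sets

Let $\Phi^b_{ij}$ be the value of the counter for $S_{ij}$ in block $b$, and let $\Gamma$ be a common bound from (9). After $n$ blocks, given $\beta_n\in(0,1)$, put

$$\hat n_{ij}=\sum_{b<n}\Phi^b_{ij},\qquad \hat n_i=\sum_j\hat n_{ij},\qquad r_n=d\,\Gamma\sqrt{2n\log(2d^2/\beta_n)}.$$

The ambiguity set is the polytope

$$\mathcal A_n=\{P'\text{ stochastic}:\ |\hat n_{ij}-P'_{ij}\hat n_i|\le r_n\text{ for all }i,j\}. \tag{11}$$

**Theorem 3.** *Under Assumption 1, $\mathbb P[P\in\mathcal A_n]\ge1-\beta_n$ for every $n\ge1$. If $\beta_n=(n+1)^{-2}$, then almost surely $P\in\mathcal A_n$ for all large $n$, and*

$$\operatorname{diam}\mathcal A_n=O\big(\Gamma\sqrt{(\log n)/n}\big).$$

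*The gains need not be stabilizing.*

*Proof.* Condition first on $\mathcal F_b$ and on the modes and disturbances of block $b$. Definition 2 and the Markov property then give

$$\mathbb E[\Phi^b_{ij}\mid\mathcal F_b]=\mathbb P[\theta_{t_b+\alpha}=i\mid\mathcal F_b]\,P_{ij}.$$

Hence $\hat n_{ij}-P_{ij}\hat n_i$ is a martingale with increments bounded by $d\Gamma$. The Azuma–Hoeffding inequality and a union bound prove the first claim. Eventual inclusion follows from the Borel–Cantelli lemma.

The variables $\sum_j\Phi^b_{ij}-\mathbf 1_{\{\theta_{t_b+\alpha}=i\}}$ are also bounded martingale differences, so their averages tend to zero. The sampled chain has the ergodic transition matrix $P^{N+1}$. Therefore $\hat n_i/n$ tends to the stationary probability of mode $i$, which is positive. By (11), entries in row $i$ of two members of $\mathcal A_n$ eventually differ by at most $2r_n/\hat n_i$. ∎

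### B. Controller design

For $K\in\mathcal K$, write $\bar A_j=A_j+B_jKC_j$. Given $X=(X_i)_{i\in W}$ with $X_i\succ0$, let $\mathcal R(K,X)$ be the closed convex set of stochastic matrices $P'$ satisfying

$$\sum_jP'_{ij}\bar A_j^\top X_j\bar A_j-X_i\preceq-I,\qquad i\in W. \tag{12}$$

This is a normalized form of the Lyapunov condition in [1]. As in unfalsified control [16], we retain a design until the data refute it.

**Algorithm 1 (Counting and control).** Start with any pair $(K,X)$. For $n=1,2,\dots$:

1. Run one block with gain $K$ and evaluate the counters.
2. Form $\mathcal A_n$ with $\beta_n=(n+1)^{-2}$.
3. If $\mathcal A_n$ is nonempty and disjoint from $\mathcal R(K,X)$, replace the pair by one whose set $\mathcal R$ contains $\mathcal A_n$, provided one exists.

It suffices to impose the inclusion in step 3 at the vertices of $\mathcal A_n$. The resulting feasibility problem is nonconvex in general, and we assume that it is solved exactly.

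**Theorem 4.** *Suppose that Assumption 1 holds and that $P\in\mathcal R(K^\star,X^\star)$ for some pair with $K^\star\in\mathcal K$. Almost surely, Algorithm 1 changes its gain finitely often, its final gain $K_\infty$ is mean-square stabilizing for the undisturbed system, and*

$$\limsup_{t\to\infty}\frac1t\sum_{k<t}|x_k|^2\le c(K_\infty)(\sigma+\epsilon)^2,$$

*where $c(K_\infty)<\infty$ depends only on $K_\infty$, $P$ and the system matrices.*

*Proof.* The set $\mathcal R(K^\star,2X^\star)$ is a neighborhood of $P$ among stochastic matrices. By Theorem 3, almost surely $P\in\mathcal A_n\subseteq\mathcal R(K^\star,2X^\star)$ for all large $n$. From then on, a pair with $P\in\mathcal R(K,X)$ is never replaced. Any other pair is eventually replaced, since its set $\mathcal R$ is closed and $\mathcal A_n$ shrinks to $P$. Its successor satisfies $P\in\mathcal A_n\subseteq\mathcal R$.

Now fix a pair with $P\in\mathcal R(K,X)$. By (12), the expectation of $x_t^\top X_{\theta_{t-1}}x_t$ decays geometrically along $x_{t+1}=\bar A_{\theta_t}x_t$. So $K$ is mean-square stabilizing. For the two-sided stationary chain, the sequence

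$$Y_t=1+\sum_{k\ge1}|\bar A_{\theta_{t-1}}\cdots\bar A_{\theta_{t-k}}|$$

is therefore stationary, ergodic and square integrable. If $K$ is used from time $t_b$ onward, then

$$|x_t|\le|\bar A_{\theta_{t-1}}\cdots\bar A_{\theta_{t_b}}|\,|x_{t_b}|+c_K(\sigma+\epsilon)Y'_t,$$

where $Y'_t$ is the sum defining $Y_t$, truncated to $k\le t-t_b$. The first product tends to zero almost surely. By the ergodic theorem, the upper limit of the averages of $(Y'_t)^2$ is at most $\mathbb EY_0^2$.

Both statements concern only the modes from $t_b$ onward. Given $\mathcal F_b$, the law of these modes is absolutely continuous with respect to the stationary law. The statements therefore hold almost surely for the $\mathcal F_b$-measurable pair used in block $b$, whenever its set $\mathcal R$ contains $P$. There are countably many $b$, which completes the proof. ∎

This is an almost sure guarantee. It does not bound the moments of the learning transient.

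## V. Illustrative examples

### A. Mode observability

The first example of [1] is

$$A_1=\begin{bmatrix}0.45&0\\0&0.4\end{bmatrix},\quad A_2=\begin{bmatrix}0.25&-0.2\\0.04&0.4\end{bmatrix},\quad B=\begin{bmatrix}0.3\\0.4\end{bmatrix},\quad C=\begin{bmatrix}2&1\end{bmatrix}.$$

It is not weakly MO at any index. Compare the constant path $1$ with the path having a single $2$ at an arbitrary position $k$. Since $A_1$ is invertible, every input admits an initial state for which $x_k=0$. The two paths then give the same output.

It is, however, causally MO at $(4,2)$. The first two rows of $\mathcal O(\theta)$ have determinant $-0.1$ or $-0.54$. Thus a vector in $V(\theta)$ whose first two entries vanish is zero. For confusable paths, the columns of $D(\theta,\theta')$ belonging to $u_1$ and $u_2$ must therefore vanish. The corresponding columns of $G(\theta)$ contain $CA_{\theta_2}B$ and $CA_{\theta_3}B$. Since $CA_1B=0.43$ and $CA_2B=0.162$, the paths agree at positions 2 and 3.

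Next consider an integrator with sensor dropouts: $A_i=B_i=1$, $C_1=1$, $C_2=0$. If mode 2 is active throughout a noiseless window, every path with a single $1$ is also consistent with the data. The consistent paths then agree at no position, however long the window.

Yet this system is causally MO at $(2,1)$. If $\theta_k=2$ and $\theta'_k=1$ for some $k\ge1$, then row $k$ of $D(\theta,\theta')$ is nonzero, while entry $k$ vanishes throughout $V(\theta)$. Agreement of all consistent paths is thus more than counting requires.

### B. Sample complexity

Take $A_i=0$, $C_i=1$ and distinct scalars $B_i=b_i$, with $(N,\alpha)=(2,0)$. Every $V(\theta)$ is the first coordinate axis. Hence $\mathcal M_k(J)$ consists of the polynomials of total degree at most $k$ in $(b_{\theta_0},b_{\theta_1})$. The indicator of one point of a $d\times d$ grid has minimal degree $2(d-1)$. So $\kappa(S_{ij})=2(d-1)$, and Theorem 2 gives $n_\delta\asymp(\sigma/\epsilon)^{4(d-1)}$.

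## VI. Conclusion

Causal mode observability characterizes the systems whose transitions admit bounded unbiased counters on a finite window, under any known disturbance bound and for arbitrary states. The counters yield valid ambiguity sets before the loop has been stabilized.

The results are structural. The construction uses a known window and all $d^{N+1}$ paths, and its constants can be very large. Our necessity statement concerns counting for every path, and a transition matrix may be identifiable under weaker conditions. Efficient counters and optimal rates for a single Markov trajectory remain open.

## Appendix

### A. Technical lemmas and auxiliary results

The next lemma joins the polynomial identities in (10) by means of the standard logarithmic cutoff.

**Lemma 3.** *Let $\kappa=\kappa(S)<\infty$ and $\eta>0$. There is a finite list of triples $(j_i,e_i,\phi_i)$, with $0\le j_i\le\kappa$, input sequences $e_i$, and smooth functions $\phi_i$ that are bounded together with each of their derivatives, such that*

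$$\Big|\sum_i\partial_{G(\theta)e_i}^{\,j_i}\phi_i(z)-\mathbf 1_S(\theta)\Big|\le\eta\quad\text{whenever }\operatorname{dist}(z,V(\theta))\le c_0. \tag{13}$$

*Proof.* We prove the assertion for $\theta\in J$ and all $\eta$, by induction on $\#J$. The empty list serves for $J=\emptyset$. For nonempty $J$, let $\Pi$ be the orthogonal projection onto $U_J^\perp$, and let $r=|\Pi z|$. By (10),

$$\mathbf 1_S(\theta)=\sum_i\lambda_i\big(\zeta_i^\top G(\theta)e_i\big)^{j_i}\quad\text{on }J,\qquad \zeta_i\perp U_J.$$

The polynomials $\psi_i(z)=\lambda_i(\zeta_i^\top z)^{j_i}/j_i!$ satisfy (13) with zero error at every $z$. If $\Pi=0$, they are constant and we are done.

Otherwise, fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $R$, set $\chi=\chi_0(\log r/\log R)$, with $\chi=1$ at $r=0$. Each $\chi\psi_i$ is a smooth, compactly supported function of $\Pi z$.

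Derivatives of $\chi$ of order $k\ge1$ are $O(r^{-k}/\log R)$, while derivatives of $\psi_i$ of order $j_i-k$ are $O(r^k)$. By the Leibniz rule, the triples $(j_i,e_i,\chi\psi_i)$ contribute

$$\chi(z)\mathbf 1_S(\theta)+O(1/\log R)$$

to the sum in (13), uniformly in $z$.

For $\theta\in J$, the subspaces $\Pi V(\theta)=V(\theta)\cap U_J^\perp$ intersect only in $0$. The unit sphere of $U_J^\perp$ therefore carries a smooth partition of unity $(\omega_\theta)_{\theta\in J}$, with $\omega_\theta$ vanishing near $\Pi V(\theta)$. Put

$$\chi_\theta(z)=(1-\chi(z))\,\omega_\theta(\Pi z/r).$$

The derivatives of $\chi_\theta$ of each positive order are $O(1/R)$. For large $R$, it vanishes within distance $c_0$ of $V(\theta)$.

For each $\theta\in J$, take the list for $J\setminus\{\theta\}$ with accuracy $\eta/2$, which does not depend on $R$. Multiply its functions by $\chi_\theta$ and append it. Up to $O(1/R)$, this multiplies its contribution by $\chi_\theta(z)$. For the one path $\theta$ that this list does not cover, that weight is zero at all points considered in (13).

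Since $\chi+\sum_\theta\chi_\theta=1$, the total error is at most $\eta/2+O(1/\log R)$. Taking $R$ large completes the induction. ∎

### B. Deferred proofs

**Proof of Theorem 1, (iii)⇒(i).** Suppose that $\theta\in S$ and $\theta'\notin S$ are confusable. Put $U=V(\theta)\cap V(\theta')$ and $D=D(\theta,\theta')$, and fix any policy and bounded $\Phi$.

Let $\theta$, the free response $z\in U$ and the seed $s$ generate the data $(u,y)$. Then $z'=z+Du$ lies in $U$ and satisfies $y=z'+G(\theta')u$. By strict causality, the closed-loop equations have a unique solution. Hence $(\theta',z',s)$ generates the same data as $(\theta,z,s)$.

Let $U_k$ consist of the vectors in $U$ whose first $k$ output blocks vanish, so that $U_0=U$ and $U_{N+1}=0$. Let $z^{(k)}$ be the component of $z$ in $U_k\cap U_{k+1}^\perp$. The input $u_k$ depends only on $s,z^{(0)},\dots,z^{(k)}$. The block column of $D$ for $u_k$ has its image in $U_{k+1}$. Consequently,

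$$z'^{(k)}=z^{(k)}+a_k\big(s,z^{(0)},\dots,z^{(k-1)}\big)$$

for some functions $a_k$.

Fix $\eta>0$. Draw the $z^{(k)}$ independently of each other and of $s$, as centered isotropic Gaussian vectors with standard deviations $R_k$. Choose $R_0,\dots,R_N$ successively so large that

$$\mathbb E\min\{1,|a_k|/R_k\}\le\eta .$$

Replace the components of $z$ by those of $z'$ in increasing order of $k$. Conditionally on $s,z^{(0)},\dots,z^{(k-1)}$, the $k$th replacement shifts a Gaussian vector by the fixed amount $a_k$. It therefore changes the joint law by at most $\eta$ in total variation. The laws of $(s,z)$ and $(s,z')$ are thus within $(N+1)\eta$ of each other.

Let $\Psi_\theta(s,z)$ denote the resulting value of $\Phi$. We obtain

$$\mathbb E\Psi_\theta(s,z)=\mathbb E\Psi_{\theta'}(s,z')\le\mathbb E\Psi_{\theta'}(s,z)+2(N+1)\eta\|\Phi\|.$$

Because $z$ is independent of $s$, the first expectation is at least the infimum in (iii), and the last is at most the supremum. Letting $\eta\to0$ shows that (iii) fails. ∎

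**Proof of Theorem 2.** Since $\mathbf 1_S$ is not constant, $\kappa\ge1$. For a cross pair in $J$, the bilinear form $\zeta^\top D(\theta,\theta')e$ is not identically zero on $\zeta\perp U_J$. Some $(\zeta,e)$ therefore makes all these forms nonzero. Univariate interpolation in $\zeta^\top G(\theta)e$ then gives $\mathbf 1_S|_J\in\mathcal M_{\#J-1}(J)$, so $\kappa<m$.

By scaling, assume from now on that $\sigma=1$ and that $\epsilon$ is small.

*Upper bound.* Take the list of Lemma 3 with $\eta=\delta/4$. Choose $\gamma>0$ proportional to $\epsilon$ with $\kappa\gamma|e_i|\le\epsilon$ for all $i$. Draw $(i,s)$ uniformly from the $M$ pairs with $0\le s\le j_i$, apply $u=\gamma se_i$, and record

$$M\gamma^{-j_i}(-1)^{j_i-s}\binom{j_i}{s}\phi_i(y).$$

This value is $O(\epsilon^{-\kappa})$. By (2), $y=z+\gamma sG(\theta)e_i$, where $z$ does not depend on the seed and $\operatorname{dist}(z,V(\theta))\le c_0$.

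The mean over the seed is a sum of difference quotients. By Taylor's theorem and (13), it lies within $\delta/4+O(\epsilon)$ of $\mathbf 1_S(\theta)$. Given the earlier experiments, the conditional mean is therefore within $\delta/2$ of $p(S)$. Chebyshev's inequality for martingale differences shows that an average of $O(\delta^{-2}\epsilon^{-2\kappa})$ records suffices, with an implied constant depending on the list.

*Lower bound.* Choose $J$ with $\mathbf 1_S|_J\notin\mathcal M_{\kappa-1}(J)$, and let $\Pi$ project onto $U_J^\perp$. Here $\Pi\ne0$, since $\mathcal M_\kappa(J)\ne\mathcal M_{\kappa-1}(J)$.

Some signed measure on $J$ annihilates $\mathcal M_{\kappa-1}(J)$, which includes the constants, but does not annihilate $\mathbf 1_S$. Normalizing its positive and negative parts gives laws $p,p'$ with $p(S)\ne p'(S)$. For every $u$, the vector $\Pi G(\theta)u$ has the same moments of order below $\kappa$ under both laws. Let $\delta<|p(S)-p'(S)|/2$.

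In each experiment set $w=0$, and draw the following independently of each other and of everything else:

- a free response $z\in U_J$ with centered isotropic Gaussian density $\psi_R$ of standard deviation $R$;
- a stacked sensor noise $v\in U_J^\perp$ with density $\varphi(v)\propto(1-|v|^2)_+^{2\kappa}$.

Every path in $J$ has an initial state with free response $z$, and $|v|\le1$, so this choice is admissible.

Given the seed and earlier data, $u$ is a causal function of $y$. The map $y\mapsto y-G(\theta)u(y)$ shifts each block by a function of the preceding blocks, so it is a bijection preserving Lebesgue measure. Under $\theta$, the output therefore has density

$$\psi_R\big((I-\Pi)(y-G(\theta)u)\big)\;\varphi\big(\Pi y-\Pi G(\theta)u\big),\qquad u=u(y).$$

All shifts have norm at most $c\epsilon$. Replacing the first factor by $\psi_R((I-\Pi)y)$ causes an $L^1$ error that tends to zero as $R\to\infty$, uniformly over policies. Indeed, the second factor is bounded and confines $\Pi y$ to a fixed ball, and

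$$\int\sup_{|a|\le c\epsilon}|\psi_R(z+a)-\psi_R(z)|\,dz\to0 .$$

Choose $R$ so that this error is at most $\epsilon^{2\kappa}$.

For fixed $v\in U_J^\perp$ and $|u|\le\epsilon$, let $f=\sum_\theta p_\theta\varphi(v-\Pi G(\theta)u)$, and define $f'$ likewise from $p'$. Put $\Delta=1-|v|$.

- If $\Delta\ge2c\epsilon$, then $f$ is at least a positive constant times $\Delta^{2\kappa}$. The Taylor terms of order below $\kappa$ cancel in $f-f'$, so $|f-f'|=O(\epsilon^\kappa\Delta^\kappa)$.
- Otherwise, both $f$ and $f'$ are $O(\epsilon^{2\kappa})$, and both vanish if $|v|>1+c\epsilon$.

In both cases, $(\sqrt f-\sqrt{f'})^2=O(\epsilon^{2\kappa})$, uniformly in $u$, and it vanishes for $v$ outside a fixed ball. Integrate this bound and add the replacement error. The Hellinger affinity of the two conditional output laws is then at least $1-C\epsilon^{2\kappa}$. By successive conditioning, the affinity for $n$ experiments is at least $(1-C\epsilon^{2\kappa})^n$.

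A successful estimator distinguishes $p$ from $p'$ with both error probabilities at most $1/4$. This requires total variation distance at least $1/2$, and hence affinity at most $\sqrt3/2$. It follows that $n\ge c_1\epsilon^{-2\kappa}$. ∎
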